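# Sharp convergence orders for optimal nonlocal regularization weights in a one-dimensional source problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distance dependent nonlocal seminorms of Holler and Kunisch are studied for the recovery of the source in $-\rho\Delta y+y=u$ with Neumann boundary conditions. The weight is chosen optimally at each noise level $\varepsilon$. On a smooth bounded domain, for a smooth source and bounded noise, a suitable weight gives the error $O(\varepsilon^{31/59})$. If the source violates the Neumann condition, a fixed fractional Sobolev seminorm with the best scalar parameter cannot do better than $\varepsilon^{3/7}$. On an interval the limit of this improvement is determined. For a smooth source whose second derivative has no zero, the supremum of the attainable exponents is $16/29$, even if the weight depends on the source. Matching upper and lower bounds are proved on the unit ball of $H^m(0,1)$ for each integer $m\ge2$. Analogous results for white noise cover the nonperiodic test distribution of Holler and Kunisch.

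## 1 Introduction

We ask how much accuracy can be gained by learning the weight of a nonlocal regularization operator. Let $\Omega\subset\mathbb R^N$ be a bounded connected $C^\infty$ domain of diameter $d$, and fix $s\in(0,1)$. Holler and Kunisch [7] consider the regularized problems

$$\min_{u\in H^s(\Omega)}\|Su-y\|^2+|u|_{\sigma,s}^2,\qquad |u|_{\sigma,s}^2=\iint_{\Omega\times\Omega}\frac{|u(x)-u(x')|^2}{|x-x'|^{N+2s}}\,\sigma(|x-x'|)\,dx\,dx',$$

where $\|\cdot\|$ is the $L^2(\Omega)$ norm. We use the forward operator of their experiments, $S=(I-\rho\Delta)^{-1}$ with Neumann conditions and $\rho>0$.

The weight ranges over the set $\mathcal W$ of nonnegative $\sigma\in L^\infty(0,d)$ that are bounded away from zero near the origin. This is the union of the admissible sets of [7] over all choices of their box constraints. Constant weights $\sigma\equiv\nu$ give fractional Sobolev regularization.

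**The learning problem.** In [7] the weight is fitted to training data, and in experiments it outperforms the best constant weight. We study the infimum of the error over $\mathcal W$, which limits what any training procedure can achieve.

Let $T_\sigma$ be the linear map from $y$ to the minimizer. For a ground truth $u$ define the error $\mathcal E(\sigma,u,\varepsilon)$ and a number $p$ in one of two ways.

- *Bounded noise:* $\mathcal E=\sup_{\|\xi\|\le1}\|T_\sigma(Su+\varepsilon\xi)-u\|$, and $p=2$.
- *Gaussian white noise $\xi$, for $N\le3$:* $\mathcal E^2=\mathbb E\|T_\sigma(Su+\varepsilon\xi)-u\|^2$, and $p=2+N/2$.

We say that the rate $\varepsilon^{\theta/(\theta+p)}$ has *order* $\theta$. For smooth $u$ with $\partial_nu\not\equiv0$, we show that constant weights have order at most $3/2$, while suitable weights attain $31/14$.

On $\Omega=(0,1)$ we find the best possible orders. For smooth $u$ with $u''$ nowhere zero the results are as follows. The last row is attained up to an arbitrarily small loss in the exponent.

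| Weights | Order | Exponent of $\varepsilon$, bounded noise | Exponent of $\varepsilon$, white noise |
|---|---|---|---|
| constant | $\le3/2$ | $\le3/7$ | $\le3/8$ |
| $\sigma(t)t^{-1-2s}$ nonincreasing | $31/14$ | $31/59$ | $31/66$ |
| all of $\mathcal W$ | $32/13$ | $16/29$ | $64/129$ |

For integers $m\ge2$, the exact worst-case order on the unit ball of $H^m(0,1)$ is

$$\theta_2=\frac{23}{12},\qquad \theta_m=\frac{64m-5}{26m+5}\quad(m\ge3).\tag{1}$$

None of these numbers depends on $s$. We do not determine the best order for $N\ge2$.

The gain comes from the boundary. Let $L$ be the operator of the penalty. The bias is small when $Lu$ nearly satisfies the Neumann condition. A fractional kernel makes $Lu$ singular at the boundary, whereas a smooth kernel of short range makes it, to leading order, an even function of the distance to the boundary. On an interval further terms can be cancelled, and the nonnegativity of the weight limits this cancellation.

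Section 2 attaches a length scale to each weight and estimates bias and noise in terms of it. Section 3 treats smooth domains. Section 4 proves the sharp results on the interval, and Section 5 applies them to test data from [7].

**Related work.** Existence of optimal weights and optimality systems are established in [7], without error estimates. Bilevel learning of nonlocal denoising models is analysed in [4, 5]. The optimal unrestricted quadratic regularizer is identified in [1]. Performance gaps caused by a misspecified noise model are studied in finite dimensions in [3], and oracle bounds for nonlocal means are proved in [2].

Rates in Hilbert scales go back to Natterer [9]. They were recently worked out for the fractional Dirichlet energy under source conditions in [8]. Such conditions contain hidden boundary conditions, see [10]. The closest precursor is the work of Rice and Rosenblatt [11], who showed that boundary effects dominate the bias of smoothing splines and of regularized deconvolution. Our bound for constant weights is a fractional analogue of their observation. Reducing bias by vanishing moments is classical in kernel smoothing [6]. We know of no earlier determination of the convergence order when the whole nonlocal kernel is optimized.

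## 2 Nonlocal energies and their resolution

### 2.1 Preliminaries

Constants in $\lesssim$ and $\asymp$ may depend on $\Omega,\rho,s,m$, on fixed auxiliary functions, and on a ground truth when one is fixed. They never depend on the weight, the length scales or $\varepsilon\in(0,1]$.

Fix a smooth nonincreasing function $\chi$ with $\chi=1$ on $[0,1]$ and $\chi=0$ on $[2,\infty)$, and put $K_r(t)=r^{-N}\chi(t/r)$. Also fix a radial $Z\in C_c^\infty(B_1(0))$ with $Z\ge0$ and $Z\ne0$.

For a kernel $k$ on $(0,d)$ let

$$E_k(u,v)=\frac12\iint_{\Omega\times\Omega}(u(x)-u(y))(v(x)-v(y))\,k(|x-y|)\,dx\,dy,$$

and let $L_k$ be the associated self-adjoint operator. For bounded $k$ of either sign, $L_ku(x)=\int_\Omega(u(x)-u(y))k(|x-y|)\,dy$.

The kernel of $\sigma\in\mathcal W$ is $k(t)=2\sigma(t)t^{-N-2s}$, and we then write $E=E_k$ and $L=L_k$. For each such weight, $\|Su\|^2+E(u,u)$ is equivalent to $\|u\|_{H^s}^2$ by [7, Proposition 3.1]. With $A=S^2$ we therefore have

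$$T=T_\sigma=(A+L)^{-1}S.$$

The bias operator $B=I-TS$ annihilates constants. Let $\|T\|_*$ be the operator norm for bounded noise and the Hilbert–Schmidt norm for white noise. Then

$$\mathcal E(\sigma,u,\varepsilon)\asymp\|Bu\|+\varepsilon\|T\|_*.\tag{2}$$

The function $w=u-Bu$ satisfies $Lw=ABu$, so

$$E(w,w)\le\|Bu\|\,\|w\|.\tag{3}$$

By the spectral theorem,

$$\|A\Delta^2z\|\le\rho^{-2}\|z\|\qquad\text{if }z\in H^4(\Omega),\ \partial_nz=\partial_n\Delta z=0.\tag{4}$$

### 2.2 The resolution of a weight

For $0<\tau\le d$ put

$$\varphi_\tau(t)=\min(1,t^2/\tau^2)\,\mathbf 1_{t\le d-\tau},\qquad\Psi(\tau)=\int_0^d\varphi_\tau(t)k(t)t^{N-1}\,dt.$$

The function $\Psi$ is continuous, nonincreasing, positive near $0$ and zero at $d$. The *resolution* of $\sigma$ is the unique $h$ with $\Psi(h)=h^4$. Let $\Omega_\tau=\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)>\tau\}$.

**Lemma 2.1 (Test functions).** Let $v\in C^2(\mathbb R^N)$ take a single constant value outside $\Omega_\tau$. Then $v\in\operatorname{dom}L$ and

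$$\|Lv\|\lesssim\Psi(\tau)\big(\|v\|+\tau^2\|D^2v\|\big),\qquad E(u,v)=\langle Bu,(A+L)v\rangle\quad\text{for }u\in H^s(\Omega).$$

*Proof.* Split $E(u,v)$ according to $|x-y|$. If $|x-y|>d-\tau$, neither point lies in $\Omega_\tau$, and the pair contributes nothing. Pairs with $\tau<|x-y|\le d-\tau$ contribute $O(\Psi(\tau)\|u\|\|v\|)$. The remaining pairs contribute

$$\frac12\int_\Omega u(x)\int_{|z|\le\min(\tau,d-\tau)}\big(2v(x)-v(x+z)-v(x-z)\big)k(|z|)\,dz\,dx,$$

because $v(x+z)=v(x)$ if $|z|\le\tau$ and $x+z\notin\Omega$. This is $O(\Psi(\tau)\tau^2\|u\|\|D^2v\|)$, which proves the first claim. The identity follows from $\langle TSu,(A+L)v\rangle=\langle Au,v\rangle$. ∎

**Lemma 2.2 (Noise amplification).** If the resolution $h$ is sufficiently small, then $\|T\|_*\gtrsim h^{-p}$.

*Proof.* Choose $\asymp h^{-N}$ disjoint balls $B_h(x_j)\subset\Omega_h$. Let $z=\sum a_jZ((\cdot-x_j)/h)$ and $v=\Delta^2z$. Then $\|z\|\asymp h^4\|v\|$ and $\|D^2v\|\lesssim h^{-2}\|v\|$. By (4) and Lemma 2.1,

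$$\|(A+L)v\|\lesssim h^4\|v\|.\tag{5}$$

On the other hand,

$$\|T^*(A+L)v\|=\|Sv\|\ge\|v\|^2/\|S^{-1}v\|\gtrsim h^2\|v\|.$$

Thus $T^*$ expands norms by a factor $\gtrsim h^{-2}$ on a space of dimension $\asymp h^{-N}$. ∎

### 2.3 A stability property for bounded kernels

In this subsection, and in all upper bounds, $h\in(0,1]$ is a free parameter. Define $[f]_h=\|h^4(A+h^4)^{-1}f\|$, so that $[f]_h\le\|f\|$.

**Lemma 2.3 (Stability).** Let $h\le r\le1$. Let $\kappa$ be a bounded kernel with $\kappa\ge K_r/2$ and $\int_0^d\kappa(t)t^{N-1}dt\lesssim1$. For sufficiently small $\gamma>0$, the weight $\sigma=\frac12h^4t^{N+2s}\kappa+\gamma$ satisfies

$$\|T\|_*\lesssim h^{-p},\qquad\|Bu\|\lesssim[L_\kappa u]_h+h^4\|u\|\quad\text{for all }u\in L^2(\Omega).$$

*Proof.* First take $\gamma=0$ and write $L_0=h^4L_\kappa$. Let $Mv(x)$ be the mean of $v$ over $\Omega$ with respect to $K_r(|x-y|)\,dy$. The inequalities of Jensen and Young give

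$$\|v-Mv\|^2\lesssim E_\kappa(v,v),\qquad\|\nabla Mv\|\lesssim\|v\|/r.$$

Let $\Pi$ be the spectral projection of the Neumann Laplacian onto eigenvalues at most $C/r^2$. For large $C$,

$$\|v\|\le\|\Pi v\|+\|v-Mv\|+\|(I-\Pi)Mv\|\le C'r^{-2}\|Sv\|+C'E_\kappa(v,v)^{1/2}+\tfrac12\|v\|.$$

Hence $A+L_0\gtrsim h^4$. Since $\|L_0\|\lesssim h^4$, the operator

$$G=(A+L_0)^{-1}(A+h^4)=I+(A+L_0)^{-1}(h^4-L_0)$$

has norm $O(1)$. Now $Bu=Gh^4(A+h^4)^{-1}L_\kappa u$ and $T=G(A+h^4)^{-1}S$. The spectral theorem, with Weyl's law in the case of white noise, gives both bounds.

For $\gamma>0$ and $v\in H^s$, the function $v_\gamma=(A+L)^{-1}(A+L_0)v$ minimizes $\langle(A+L_0)(w-v),w-v\rangle+\gamma|w|_{H^s}^2$ over $w$. So $h^4\|v_\gamma-v\|^2\lesssim\gamma|v|_{H^s}^2$. The uniformly bounded operators $(A+L)^{-1}$ therefore converge strongly to $(A+L_0)^{-1}$ as $\gamma\to0$. Since $S$ is compact, and Hilbert–Schmidt for $N\le3$, $T$ converges in $\|\cdot\|_*$ and $B$ converges in operator norm. ∎

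**Lemma 2.4 (Boundary terms).** Let $\|\cdot\|_\partial$ be the norm of $L^2(\partial\Omega)$. Then

$$[f]_h\lesssim h^{3/2}\|\partial_nf\|_\partial+h^j\|f\|_{H^j}\qquad(j=2,3),$$

$$[f]_h\lesssim h^{3/2}\|\partial_nf\|_\partial+h^{7/2}\|\partial_n\Delta f\|_\partial+h^4\|f\|_{H^4}.$$

*Proof.* Let $\Lambda=S^{-1}$ and $z=(I+h^4\Lambda^2)^{-1}g$ with $\|g\|=1$. We have to bound $h^4\langle f,\Lambda^2z\rangle$. For $0\le j\le4$ we have $\|\Lambda^{j/2}z\|\le h^{-j}$. The trace inequality $\|v\|_\partial^2\lesssim\|v\|\|\Lambda^{1/2}v\|$ then gives $\|\Lambda z\|_\partial\lesssim h^{-5/2}$ and $\|z\|_\partial\lesssim h^{-1/2}$.

With $f_1=f-\rho\Delta f$, Green's formula reads

$$\langle f,\Lambda^2z\rangle=\langle f_1,\Lambda z\rangle+\rho\int_{\partial\Omega}\partial_nf\,\Lambda z.$$

Bounding the first term by $\|f_1\|\|\Lambda z\|$ or by $C\|f_1\|_{H^1}\|\Lambda^{1/2}z\|$ gives the first assertion. Applying Green's formula to it again gives the second. ∎

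## 3 Smooth domains

**Theorem 3.1 (The weight improves the order).** Fix $u\in C^\infty(\overline\Omega)$.

i) We have $\inf_{\sigma\in\mathcal W}\mathcal E(\sigma,u,\varepsilon)\lesssim\varepsilon^{31/(31+14p)}$, and weights with nonincreasing kernel suffice.

ii) If $\partial_nu\not\equiv0$, then $\inf_{\nu>0}\mathcal E(\nu,u,\varepsilon)\gtrsim\varepsilon^{3/(3+2p)}$.

*Proof.* Extend $u$ to a function in $C_c^\infty(\mathbb R^N)$. For $x_0\in\partial\Omega$ with inner unit normal $e$, put

$$U_\lambda(X)=\frac{u(x_0+\lambda X)-u(x_0)}{\lambda},\qquad G_\lambda=\frac{\Omega-x_0}{\lambda}.$$

On any fixed ball, $U_\lambda=\nabla u(x_0)\cdot X+O(\lambda)$ in $C^4$, and $G_\lambda$ differs from $\{X\cdot e>0\}$ by a set of measure $O(\lambda)$. Both estimates are uniform in $x_0$.

i) Let $f=L_{K_r}u$. Its derivatives up to order four are $O(1)$ on $\Omega_{2r}$. Near the boundary we have, in $C^4(B_3(0))$,

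$$\frac{f(x_0+rX)}r=\int_{G_r}(U_r(X)-U_r(Y))\chi(|X-Y|)\,dY=\int_{Y\cdot e<X\cdot e}\nabla u(x_0)\cdot Y\,\chi(|Y|)\,dY+O(r).$$

The last integrand is odd, so the last integral is an even function of $X\cdot e$. Consequently

$$\partial_nf=O(r),\qquad\partial_n\Delta f=O(1/r),\qquad\|f\|_{H^4}\lesssim r^{-5/2}.$$

Lemmas 2.3 and 2.4 with $\kappa=K_r$ give

$$\|Bu\|\lesssim h^{3/2}r+h^{7/2}/r+h^4r^{-5/2}.$$

For $r=h^{5/7}$ the error is $\lesssim h^{31/14}+\varepsilon h^{-p}$. Balancing the two terms proves the claim.

ii) For $\nu\ge\nu_0>0$, inequality (3) and the Poincaré inequality give $\|Bu\|\ge c(\nu_0)>0$, because $u$ is not constant. So let $\nu$ be small. The resolution then satisfies $h^{4+2s}\asymp\nu$.

Let $W=(\Delta^2Z)(\cdot-3e)$ and $v_{x_0}=W((\cdot-x_0)/h)$. Rescaling gives $E(u,v_{x_0})=2\nu h^{N+1-2s}I_h$, where

$$I_h=\int_{G_h}U_h(X)\Big(\mathcal LW(X)-W(X)\int_{\mathbb R^N\setminus G_h}|X-Y|^{-N-2s}dY\Big)dX$$

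and

$$\mathcal LW(X)=\mathrm{p.v.}\!\int_{\mathbb R^N}\frac{W(X)-W(Y)}{|X-Y|^{N+2s}}\,dY=O\big((1+|X|)^{-N-2s-4}\big).$$

Since $|U_h(X)|\lesssim|X|$, dominated convergence shows that $I_h$ tends, uniformly in $x_0$, to the same expression for the half-space and the function $\nabla u(x_0)\cdot X$.

The tangential part of the gradient contributes zero by symmetry. Let $\zeta\ge0$ be the marginal of $Z(\cdot-3e)$ in the direction $e$. Integrating out the tangential variables shows that the limit is a positive multiple of $\partial_eu(x_0)$ times

$$\int_0^\infty t\Big(\mathcal L\zeta''''-\frac{t^{-2s}}{2s}\zeta''''\Big)dt=-2s(1+2s)(2+2s)\int_0^\infty\zeta(t)t^{-3-2s}dt\ne0.$$

Here $\mathcal L$ is the one-dimensional operator, and we integrated by parts.

Now sum $v_{x_0}$ over $\asymp h^{1-N}$ points at mutual distance at least $10h$, in a boundary patch where $\partial_nu$ has one sign and stays away from zero. The sum $v$ satisfies $|E(u,v)|\gtrsim h^6$ and $\|v\|\asymp h^{1/2}$. By (5) and Lemma 2.1, $\|Bu\|\gtrsim h^{3/2}$. Lemma 2.2 gives

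$$\mathcal E\gtrsim h^{3/2}+\varepsilon h^{-p}\gtrsim\varepsilon^{3/(3+2p)}.\qquad∎$$

## 4 The interval

From now on $\Omega=(0,1)$. With $\delta_tu(x)=u(x+t)-u(x)$ we have

$$E(u,v)=\int_0^1k(t)\int_0^{1-t}\delta_tu\,\delta_tv\,dx\,dt.$$

In Sections 4.1 and 4.2, $\sigma\in\mathcal W$ is arbitrary and $h$ is its resolution. We normalize $\kappa=k/h^4$ and $\psi=\Psi/h^4$, so that $\psi(h)=1$.

### 4.1 Preliminaries

A *profile* is a smooth function $f$ on $[0,\infty)$ with $f(x)=f'(0)x$ on $[0,1]$. We write $F(x)=\int_0^xf$. Let $u\in W^{2,\infty}(0,1)$ satisfy

$$u(0)=u(1),\qquad u'(0)=-u'(1)=:a,\tag{6}$$

and put $D(t)=a-u'(t)$. Define $Q_f(\tau)=\int_0^1j(t)\kappa(t)\,dt$, where

$$j(t)=\begin{cases}a\,xf(x)+D(t)F(x),&x=t/\tau,\quad t\le1/2,\\ D(t)\big(F(x)-\frac12xf(x)\big),&x=(1-t)/\tau,\quad t>1/2.\end{cases}$$

Note that $j(t)=0$ for $t>1-\tau$. We call $u$ *symmetric* if $u(x)=u(1-x)$.

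**Lemma 4.1 (Testing at the boundary).** Let the profile $f$ vanish on $[4,\infty)$ and satisfy $\int_0^\infty xf\,dx=0$. Assume (6), and that $u$ is symmetric or $f'(0)=0$. Then for $\tau\le1/10$,

$$|Q_f(\tau)|\lesssim\|Bu\|\,\tau^{-3/2}\big((\tau/h)^4+\psi(\tau)\big)+\|u''\|_\infty\,\tau\psi(\tau),$$

with a constant independent of $u$.

*Proof.* We may assume $u(0)=0$. Put $w(x)=\tau^{-1}f(x/\tau)$. Take $v=w'$ if $f'(0)=0$, and $v=w'+w'(1-\cdot)$ otherwise. Lemma 2.1 applies and gives $\|Lv\|\lesssim\Psi(\tau)\tau^{-3/2}$.

The function $z(x)=-\frac12\int_x^\infty(y-x)^2w(y)\,dy$ satisfies $z''''=w'$ and vanishes near $1$. The moment condition and $f(0)=0$ give $z'(0)=z'''(0)=0$. By (4), $\|Av\|\lesssim\tau^{5/2}$.

Integration by parts gives

$$J(t):=-\int_0^{1-t}\delta_tu\,\delta_tw'\,dx=u(t)w(t)-u(1-t)w(1-t)+\int_0^{1-t}\delta_tu'\,\delta_tw\,dx.$$

For the two choices of $v$, the integral $-\int_0^{1-t}\delta_tu\,\delta_tv\,dx$ equals $J(t)$ and $2J(t)$, respectively. So $J(t)=0$ for $t>1-\tau$, and Lemma 2.1 bounds $|\int J\kappa|$ by the first term of the claim.

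It remains to show $|J-j|\lesssim M\tau\varphi_\tau$, where $M=\|u''\|_\infty$.

- For $t\le4\tau$ we have $w(1-t)=0$ and $u(t)w(t)=a\,xf(x)+O(Mt^2/\tau)$, with $x=t/\tau$. The integral in $J$ is at most $Mt^2\|w'\|_{L^1}\lesssim Mt^2/\tau$. The term $D(t)F(x)$ obeys the same bound.
- For $4\tau<t<1-4\tau$ we have $J=\int_0^{4\tau}(u'(y)-u'(y+t))w(y)\,dy=D(t)F(4)+O(M\tau)$.
- For $\tau\le1-t\le4\tau$ we obtain likewise $J=-a\,xf(x)+D(t)F(x)+O(M\tau)$, with $x=(1-t)/\tau$. Here $a=D(t)/2+O(M\tau)$ by (6). ∎

**Lemma 4.2 (A rough bound).** Fix a symmetric $u\in C^2[0,1]$ with $u''<0$. There is $c>0$ such that $\tau\le1/4$ and $\|Bu\|\le c\tau^{3/2}$ imply $\Psi(\tau)\lesssim\tau^{-5}\|Bu\|$.

*Proof.* Norms of $\delta_t$ are taken on $(0,1-t)$. Since $(\delta_tu)'\le-t\min|u''|$, we have $\|\delta_tu\|\gtrsim t(1-t)^{3/2}$. For small $c$, the function $w=u-Bu$ thus satisfies $\|\delta_tw\|\gtrsim\tau^{3/2}$ for $1/4\le t\le1-\tau$.

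For $t<1/4$ choose an integer $n$ with $nt\in[1/4,1/2]$. Then $\|\delta_tw\|\ge\|\delta_{nt}w\|/n\gtrsim t\tau^{3/2}$. Hence

$$E(w,w)\gtrsim\tau^3\int_0^{1-\tau}t^2k\,dt\ge\tau^5\Psi(\tau),$$

and (3) completes the proof. ∎

### 4.2 Lower bounds for arbitrary weights

A small bias forces the kernel to have both a long range and a small first moment. These two requirements compete.

**Proposition 4.3 (Structure of accurate kernels).** Fix $u$ as in Lemma 4.2. Let $h$ be sufficiently small, and suppose $\|Bu\|\le qh^{3/2}$ with $h\le q\le h^{1/3}$. Put $r=hq^{-2/5}$ and $\beta=q^{16/25}$. Then

$$\int_h^{1-h}\min(t,r)\kappa\,dt\gtrsim r,\qquad\mu:=\int_h^{1-h}t\kappa\,dt\lesssim\beta.\tag{7}$$

*Proof.* **Step 1: two nonnegative quantities.** Let $g_2=\chi$ and

$$g_1(x)=\int_x^\infty2y^{-3}(1-\chi(y))\,dy+b\chi(x),$$

with $b>0$ chosen so that $\int_0^2x^2g_1\,dx=2$. Both functions are nonincreasing and constant on $[0,1]$, and $g_1=x^{-2}$ on $[2,\infty)$. Let $Q_i$ belong to the profile $f_i=xg_i$.

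We have $a>0$ and $D(t)\asymp t$. Moreover,

$$F_i(x)-\tfrac12xf_i(x)=\int_0^xy\,(g_i(y)-g_i(x))\,dy$$

is nonnegative, and bounded away from zero for $x\ge2$. Also $xf_1\asymp F_2\asymp\min(1,x^2)$, while $F_1$ grows logarithmically. Therefore, for $\tau\le1/10$,

$$\psi(2\tau)\lesssim Q_1(\tau),\qquad\int_\tau^{1-2\tau}t\kappa\,dt\lesssim Q_2(\tau)\lesssim\psi(\tau),\tag{8}$$

$$Q_1(\tau)\lesssim\psi(\tau)+\mu|\log h|\qquad\text{if }\tau\ge h.\tag{9}$$

**Step 2: comparison of scales.** The profiles $f_1(x)-\frac12f_1(x/2)$ and $f_2(x)-\frac14f_2(x/2)$ satisfy the hypotheses of Lemma 4.1. For $\tau\le r\le h^{3/5}$ we obtain

$$|Q_1(\tau)-Q_1(2\tau)|+|Q_2(\tau)-\tfrac12Q_2(2\tau)|\lesssim(\tau/r)^{5/2}+q(h/\tau)^{3/2}\psi(\tau).\tag{10}$$

Here we used $q\ge h$ to absorb $\tau\psi(\tau)$, into the first term if $\tau\ge h$ and into the second otherwise.

From now on the scales $\tau,\tau',\ell$ lie in $h2^{\mathbb Z}$. Summing (10) and using (8) and (9) gives, for $\tau\le h\le\tau'\le r$,

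$$\psi(2\tau)\lesssim\psi(\tau')+\mu|\log h|+(\tau'/r)^{5/2}+q(h/\tau)^{3/2}\psi(\tau).\tag{11}$$

**Step 3: the first moment.** Choose $\ell\asymp hq^{6/25}$. Then $h^{31/25}\lesssim\ell\le h/2$ and

$$\ell/r\asymp q(h/\ell)^{3/2}\asymp\beta\le h^{1/5}.$$

Apply (11) with $\tau'=h$ and $\tau=2^{-i}\ell$ for $i=1,\dots,55$. This yields

$$\psi(\ell)\lesssim1+\mu|\log h|+\beta^{55}\psi(2^{-55}\ell).$$

Lemma 4.2 applies at the last scale, because $\|Bu\|\ell^{-3/2}\lesssim\beta$ is small. It gives $\psi(2^{-55}\ell)\lesssim h^{-4}\ell^{-5}\lesssim h^{-11}$. Thus $\psi(\ell)\lesssim1+\mu|\log h|$.

Next divide the estimate for $Q_2$ in (10) by $\tau$, and sum from $\ell$ up to a scale in $(r/2,r]$. By (8),

$$\mu\lesssim Q_2(\ell)\lesssim\ell/r+\beta\psi(\ell)\lesssim\beta(1+\mu|\log h|).$$

Since $\beta|\log h|\to0$, it follows that $\mu\lesssim\beta$.

**Step 4: the range.** Take $\tau=h/2$ in (11):

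$$1\lesssim\psi(\tau')+\beta|\log h|+(\tau'/r)^{5/2}+q.$$

Choose $\tau'$ comparable to a sufficiently small fixed multiple of $r$. This is allowed because $h/r\to0$. Then

$$1\lesssim\psi(\tau')\le(h/\tau')^2+\frac1{\tau'}\int_h^{1-h}\min(t,r)\kappa\,dt,$$

which proves the first inequality of (7). ∎

**Proposition 4.4 (Lower bounds for the bias).** Fix $u\in C^2[0,1]$ with $u''$ nowhere zero, and an integer $m\ge2$. Every $\sigma\in\mathcal W$ satisfies

i) $\|Bu\|\gtrsim h^{32/13}$;

ii) $\|Bu\|\gtrsim h^{31/14}$ if its kernel is nonincreasing;

iii) $\|B\|_{H^m\to L^2}\gtrsim h^{\theta_m}$.

*Proof.* The operator $B$ commutes with the reflection of the interval. Passing to the symmetric part of $\pm u$, we may assume that $u$ is as in Lemma 4.2. For iii) take a multiple of $x(1-x)$ with $H^m$ norm one.

If $h\ge h_0$ for a fixed small $h_0$, then $\Psi(h_0)\ge h_0^4$, and Lemma 4.2 gives $\|Bu\|\gtrsim1$. So let $h$ be small.

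Let $\eta$ be the norm to be estimated and $\theta$ the claimed exponent, and put $q=\max(h,\eta h^{-3/2})$. In each case $\theta-3/2\in(1/3,1)$. It therefore suffices to prove $q\gtrsim h^{\theta-3/2}$, and we may assume $q\le h^{1/3}$. Then (7) holds.

i) By (7), $hq^{-2/5}=r\lesssim\mu\lesssim q^{16/25}$. So $q\gtrsim h^{25/26}$.

ii) Take $f=f_2-\frac14f_2(\cdot/2)$ and $\tau=h$. We have $\int_0^xyf\,dy=\int_{x/2}^xyf_2\,dy\ge0$. Since $\kappa$ is nonincreasing, the term $a\,xf(x)$ contributes a nonnegative amount to $Q_f(h)$.

Furthermore $F\ge F_2/2$, and monotonicity gives $\kappa\lesssim1$ on $[1/2,1]$. Hence $Q_f(h)\ge c\mu-Ch$. By (10), $r\lesssim\mu\lesssim q$, that is, $q\gtrsim h^{5/7}$.

iii) Fix $\zeta\in C_c^\infty(1/3,2/3)$ with integral one. Fix a profile $f$ supported in $[1,2]$ with $\int f=1$ and $\int xf=0$. Let $g\ge0$ be a Lipschitz function in $H^{m-1}$, supported in $[0,1/3]$, with $g(0)=0$.

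The function $\tilde u$ with $\tilde u(0)=0$ and $\tilde u'=g-\zeta\int g$ satisfies (6) with $a=0$. For this function,

$$Q_f(h)=-\int_h^{1-h}\tilde u'\kappa\,dt+O(h\|g'\|_\infty).$$

Lemma 4.1 and (7) give

$$\int_h^{1-h}g\kappa\,dt\lesssim q\|g\|_{H^{m-1}}+h\|g'\|_\infty+\beta\int_0^1g\,dt.\tag{12}$$

For $m=2$ take $g(t)=\min(t,r)\chi(6t)$. Since $\min(t,r)\le g(t)+6rt$, (7) and (12) yield $r\lesssim qr^{1/2}+h+\beta r$. The last two terms are $o(r)$. So $r\lesssim q^2$, that is, $q\gtrsim h^{5/12}$.

For $m\ge3$ we have $\theta_m-3/2>1/2$, and we may assume $q\le h^{1/2}$. Define $R$ by $\beta R^2=c_0r$, with a small constant $c_0>0$. As $r\lesssim\beta$, we can ensure $R\le1/6$. Take $g(t)=t\chi(t/R)$. Since $\min(t,r)\le g(t)+rt/R$, (7) and (12) yield

$$r\lesssim qR^{5/2-m}+\beta R^2+r\beta/R.$$

The middle term is absorbed for small $c_0$. The last term is then absorbed because $(\beta/R)^2=q^{58/25}/(c_0h)\to0$. Inserting $r=hq^{-2/5}$ and $R^2\asymp hq^{-26/25}$ gives

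$$h^{(2m-1)/4}\lesssim q^{(26m+5)/50}.\tag{13}$$

This is $q\gtrsim h^{\theta_m-3/2}$. ∎

### 4.3 Weights that attain the bounds

**Proposition 4.5 (Construction).** For each integer $m\ge2$ and all small $h$ there is $\sigma\in\mathcal W$ with

$$\|T\|_*\lesssim h^{-p},\qquad\|B\|_{H^m\to L^2}\lesssim h^{\theta_m}.$$

*Proof.* Let $\|u\|_{H^m}\le1$. It suffices to find $\kappa$ as in Lemma 2.3, independent of $u$, with $[L_\kappa u]_h\lesssim h^{\theta_m}$.

**Step 1: differentiation.** Let $\mathcal N(g)$ be the infimum of $[f]_h$ over the primitives $f$ of $g$. This is a seminorm. Since constants are eigenfunctions of $A$, the infimum is attained at the primitive with mean zero. Thus $[L_\kappa u]_h=\mathcal N((L_\kappa u)')$. By Lemma 2.4,

$$\mathcal N(g)\lesssim h^{3/2}(|g(0)|+|g(1)|)+h^j\|g\|_{H^{j-1}}\tag{14}$$

for $j=2,3$, and also for $j=4$ if $g''(0)=g''(1)=0$.

For a bounded kernel $K$, differentiating $\int_{-x}^{1-x}(u(x)-u(x+z))K(|z|)\,dz$ gives

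$$(L_Ku)'=L_Ku'+\Gamma_Ku,\qquad\Gamma_Ku=(u-u(0))K(x)-(u-u(1))K(1-x).\tag{15}$$

**Step 2: smooth kernels.** Let $K=\lambda^{-1}\phi(\cdot/\lambda)$ with $h\le\lambda\le1/4$. Here $\phi$ is a fixed smooth function, constant on $[0,1]$ and zero on $[2,\infty)$. Write $(L_Ku)'=g_1+g_2$, where

$$g_1=u'(0)\,xK(x)+u'(1)(1-x)K(1-x).$$

Both $g_1$ and $g_1''$ vanish at the endpoints, so $\mathcal N(g_1)\lesssim h^4\lambda^{-5/2}$.

The remainder $g_2$ is the sum of $L_Ku'$, of $(u-u(0)-u'(0)x)K(x)$, and of the counterpart of this term at $x=1$. In particular,

$$g_2(0)=\int_0^1(u'(0)-u'(t))K(t)\,dt,\tag{16}$$

and similarly at $1$.

By (15), $g_2'$ equals $L_Ku''$ plus terms supported within $2\lambda$ of the endpoints. These are $O(\lambda^{-1/2})$, since $u'$ is $\frac12$-Hölder continuous. If $m\ge3$, then $u''$ is bounded, and $g_2''$ equals $L_Ku'''$ plus such terms of size $O(\lambda^{-1})$. Hence

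$$\|g_2\|_{H^1}\lesssim1,\qquad\|g_2\|_{H^2}\lesssim\lambda^{-1/2}\quad\text{if }m\ge3.$$

For $m=2$ take $\kappa=K_r$ with $r=h^{5/6}$. Then (14) and (16) give

$$[L_\kappa u]_h\lesssim h^4r^{-5/2}+h^{3/2}r^{1/2}+h^2\lesssim h^{23/12}.$$

**Step 3: the kernel for $m\ge3$.** Put

$$q=h^{\theta_m-3/2},\qquad r=hq^{-2/5},\qquad R=(hq^{-26/25})^{1/2}.$$

Since $\theta_m<32/13$, we have $h\le r\le R\to0$. Also $r/R^2=q^{16/25}$. The two sides of (13) are now equal, which means $rR^{m-5/2}=q$.

Fix $\zeta_1,\dots,\zeta_{m-2}\in C_c^\infty(1,2)$ with $\int t^i\zeta_j=\delta_{ij}\int_0^\infty t^j\chi$ for $1\le i,j\le m-2$. Set

$$H(t)=\sum_{j=1}^{m-2}(r/R)^jR^{-1}\zeta_j(t/R).$$

The moments of $K_r-H$ of orders $1,\dots,m-2$ vanish. Moreover $|H|\le c:=C_1q^{16/25}$ for a fixed $C_1$. Let $\ell=2cr$, so that $\ell\asymp hq^{6/25}$ and $\ell\le h$. Define

$$P(t)=\frac{\chi(t/r)}{\max(t,\ell)},\qquad\kappa=(K_r-H)+c(1-P).$$

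The constant $c$ offsets the negative part of $-H$, and $P$ will cancel the boundary term that this constant creates. Since $cP\le K_r/2$ and $|H|\le c$, we have $K_r/2\le\kappa\le K_r+2c$. So Lemma 2.3 applies.

Apply Step 2 to each summand of $K_r-H$, and add the remainders $g_2$ before using (14). The Taylor polynomial of $u'$ of degree $m-2$ has error $O(t^{m-3/2})$. By the vanishing moments, the boundary values (16) add up to

$$O(r^{m-3/2}+rR^{m-5/2})=O(q).$$

Therefore

$$[L_{K_r-H}u]_h\lesssim h^4r^{-5/2}+qh^{3/2}+h^3r^{-1/2}\lesssim qh^{3/2}.$$

**Step 4: the term $c(1-P)$.** By (15), $(L_{1-P}u)'=u'-\Gamma_Pu-L_Pu'$. The quotients

$$d_0(x)=\frac{u(x)-u(0)}x=\int_0^1u'(yx)\,dy,\qquad d_1(x)=\frac{u(1)-u(x)}{1-x}$$

are bounded in $H^2$ by Minkowski's inequality. Write $u'-\Gamma_Pu=g_3+g_4$, where

$$g_3=u'-d_0\chi(x/r)-d_1\chi((1-x)/r).$$

Then $g_3$ vanishes at both endpoints, and $\|g_3\|_{H^2}\lesssim r^{-3/2}$. The function $g_4$ is $O(1)$ and supported within $\ell$ of the endpoints. Its primitive vanishing at $1/2$ thus has norm $O(\ell^{3/2})$.

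Finally, $\|L_Pu'\|_\infty\lesssim\int tP\,dt\lesssim r$. The derivative $L_Pu''+\Gamma_Pu'$ of this function has norm $O(r^{1/2})$. Indeed, $|L_Pu''|\lesssim\int t^{1/2}P\,dt$, and $\Gamma_Pu'$ is $O(1)$ and supported within $2r$ of the endpoints.

Using (14) and $cr\le h\le r$, we conclude that

$$c\,[L_{1-P}u]_h\lesssim c\big(h^3r^{-3/2}+\ell^{3/2}+h^{3/2}r+h^2r^{1/2}\big)\lesssim h^4r^{-5/2}+qh^{3/2}+h^{5/2}\lesssim qh^{3/2}.$$

Since $qh^{3/2}=h^{\theta_m}$, the proof is complete. ∎

### 4.4 The exact orders

**Theorem 4.6.** Let $\Omega=(0,1)$, with $p=2$ for bounded noise and $p=5/2$ for white noise.

i) For each integer $m\ge2$, with $\theta_m$ from (1),

$$\inf_{\sigma\in\mathcal W}\ \sup_{\|u\|_{H^m}\le1}\mathcal E(\sigma,u,\varepsilon)\asymp\varepsilon^{\theta_m/(\theta_m+p)}.$$

ii) Let $u\in C^\infty[0,1]$ with $u''$ nowhere zero. For every $\alpha<32/(32+13p)$,

$$\varepsilon^{32/(32+13p)}\lesssim\inf_{\sigma\in\mathcal W}\mathcal E(\sigma,u,\varepsilon)\le C_\alpha\varepsilon^\alpha.$$

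iii) For $u$ as in ii), the infimum over weights with nonincreasing kernel is $\asymp\varepsilon^{31/(31+14p)}$.

*Proof.* Let $\theta$ be the relevant exponent in Proposition 4.4. For weights of small resolution, (2), Lemma 2.2 and Proposition 4.4 bound the error below by a multiple of

$$h^\theta+\varepsilon h^{-p}\gtrsim\varepsilon^{\theta/(\theta+p)}.$$

For all other weights the bias alone is $\gtrsim1$.

The upper bound in i) is Proposition 4.5 with $h\asymp\varepsilon^{1/(\theta_m+p)}$. It implies the upper bound in ii), since $\theta_m\to32/13$. The upper bound in iii) is Theorem 3.1. ∎

**Remark 4.7.** The constructed weights tend to zero uniformly as $\varepsilon\to0$. Any fixed upper box constraint in [7] therefore leaves these orders unchanged. The lower box constraint is allowed to shrink with the noise level.

## 5 The data of the numerical experiments

Case (A) in [7, Section 5] uses the random ground truth

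$$u^\dagger(x)=\sin(20\omega_1x)+\omega_3\cos(40\omega_2x),$$

with $\omega$ uniformly distributed on $[0,1]^3$. For independent white noise let $\mathcal R(\sigma)=\big(\mathbb E_\omega\,\mathcal E(\sigma,u^\dagger,\varepsilon)^2\big)^{1/2}$. This is the root mean square validation error of the undiscretized problem.

**Corollary 5.1.** For every $\alpha<64/129$,

$$\varepsilon^{64/129}\lesssim\inf_{\sigma\in\mathcal W}\mathcal R(\sigma)\le C_\alpha\varepsilon^\alpha,\qquad\text{whereas}\qquad\inf_{\nu>0}\mathcal R(\nu)\gtrsim\varepsilon^{3/8}.$$

*Proof.* The ground truths are bounded in every $H^m$, so the upper bound follows from Theorem 4.6 i).

For a bounded random variable $g=g(\omega)$, the function $u_g=\mathbb E[gu^\dagger]$ is smooth and

$$\|Bu_g\|\le\|g\|_\infty\big(\mathbb E\|Bu^\dagger\|^2\big)^{1/2}.$$

These functions form a dense subspace of $C^2[0,1]$. Indeed, a continuous linear functional annihilating all of them annihilates $\sin(bx)$ and $\cos(bx)$ for $0\le b\le20$. Differentiation at $b=0$ shows that it annihilates all polynomials, so it is zero.

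Choose $u_g$ so close to $x(1-x)$ that $u_g''<0$ and $u_g'(0)\ne0$. By (2), $\mathcal R(\sigma)\gtrsim\mathcal E(\sigma,u_g,\varepsilon)$. The two lower bounds now follow from Theorems 4.6 ii) and 3.1 ii). ∎

The lower bound $\varepsilon^{64/129}$ applies to every weight computed independently of the validation datum, whatever the amount of training data. The upper bound concerns the best weight, and we do not estimate how many samples are needed to find it. The density argument does not apply to the periodic case (B) of [7].
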